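\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\usepackage[ruled]{algorithm2e}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{remark}[theorem]{Remark}

\title{Spectrum slicing and linear solves below the Krylov bound for sparse matrices of cubic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse matrix has cubic growth if every ball of radius $r$ in its graph contains $\Or(r^3)$ vertices, as for local discretizations on quasi-uniform three-dimensional meshes. For an $n\times n$ Hermitian matrix of this kind with norm at most one, we show that a Gaussian spectrum slicing operator of width $\sigma\le1$ can be applied to a vector in $\Ot(n\sigma^{-0.966})$ bit operations. Chebyshev expansion takes $\Ot(n\sigma^{-1})$. We also show that a linear system of cubic growth, with singular values in a given interval $[\kappa^{-1},1]$, can be solved in $\Ot(n\kappa^{0.483})$ bit operations if it is positive definite and in $\Ot(n\kappa^{0.966})$ in general. The Krylov bounds are $\Ot(n\kappa^{1/2})$ and $\Ot(n\kappa)$. These algorithms are deterministic, their cost is polylogarithmic in the accuracy, and they need no assumption on the smoothness or signs of the coefficients. A localized projection first produces a matrix with large dense blocks. An exact modular recurrence then applies a polynomial of growing degree in that matrix for nearly the price of one product. The gain is asymptotic and relies on fast rectangular matrix multiplication.
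\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Spectrum slicing below the Krylov bound}

\section{Introduction}\label{sec:intro}

Consider a sparse Hermitian matrix $A$ of order $n$, scaled so that $\norm{A}\le 1$, and a real number $\mu\in[-1,1]$. The example to keep in mind is a discretization of $-\Delta+V(x)$ on a three-dimensional domain, with no regularity assumed for $V$. Many computations isolate the part of the spectrum within distance $\sigma$ of $\mu$ by applying a \textit{spectrum slicing} operator, such as $f_{\sigma,\mu}(A)$ with
\begin{equation}\label{eqn:gaussian}
  f_{\sigma,\mu}(z)=e^{-(z-\mu)^2/\sigma^2}.
\end{equation}
A Chebyshev expansion does this in about $n/\sigma$ operations~\cite{SCS}. Contour integration~\cite{Polizzi} leads instead to indefinite systems of condition number about $1/\sigma$, and the Krylov bound for these is again $n/\sigma$.

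Lin~\cite{Lin} proposed a third approach, localized spectrum slicing (LSS). The graph is divided into elements, a small basis is built for each element from a submatrix of $A$, and the problem is projected onto these bases. The projected matrix is smaller than $A$ and remains sparse. Lin suggested that such bases might also speed up the solution of indefinite systems.

A rough count shows the difficulty in three dimensions. If the eigenvalues are evenly spread, a slice of width $1/\ell$ calls for elements with $\ell^3$ vertices and about $\ell^2$ basis vectors each. The projected matrix has order $n/\ell$ and about $n\ell$ nonzero entries. One product with it can replace $\ell$ products with $A$, but costs just as much as they do. This paper shows that the projection can nevertheless be turned into a polynomial saving.

\subsection{Contribution}

Our only structural assumption is \textit{cubic growth}: a ball of radius $r\ge1$ in the graph of the matrix has at most $c_0r^3$ vertices. For a matrix of cubic growth with norm at most one, we prove the following bounds on the number of bit operations. The notation $\Ot$ hides constants depending on $c_0$ and logarithmic factors, including all dependence on the accuracy.

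\medskip
\begin{center}
\begin{tabular}{l|c|c}
\hline
Task & Krylov bound & This paper\\
\hline
$Hx=f$, $H$ positive definite, $\norm{H^{-1}}\le\kappa$ & $\Ot(n\kappa^{1/2})$ & $\Ot(n\kappa^{0.483})$\\
$Ax=f$, $A$ arbitrary, $\norm{A^{-1}}\le\kappa$ & $\Ot(n\kappa)$ & $\Ot(n\kappa^{0.966})$\\
$f_{\sigma,\mu}(A)v$, $A$ Hermitian, $\sigma\le1$ & $\Ot(n\sigma^{-1})$ & $\Ot(n\sigma^{-0.966})$\\
\hline
\end{tabular}
\end{center}
\medskip

These are Theorem~\ref{thm:main}, Corollary~\ref{cor:general} and Theorem~\ref{thm:slice}. The bound $\kappa$ is part of the input, and all preprocessing is included. The last line also holds for the Fermi--Dirac function at temperature $\sigma$, and for the spectral projector across a gap of width $\sigma$.

What the projection gains is density: the projected matrix has large dense blocks. Fast rectangular matrix multiplication applies such a block to many vectors for nearly the price of one. A Krylov method cannot use this directly, since each of its products needs the result of the previous one. Our main step, Theorem~\ref{thm:fast}, removes this dependence. We join many unrelated subdomains into a chain by an artificial coupling. The coupling is negligible in size, but it is the only part of the matrix that survives modulo a large integer $p$. As a result, many Krylov steps on all these subdomains can be recovered from two sweeps along the chain and one precomputed operator that the subdomains share.

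The hidden constants are those of fast matrix multiplication. We do not claim that the method is practical, and we report no numerical experiments.

\subsection{Related work}

The Krylov bounds hold with polylogarithmic working precision; see~\cite{MMS}. They are optimal for algorithms that access a general matrix only through matrix-vector products~\cite{DEM}. Our method reads the entries and uses the graph, so that lower bound does not apply.

Nested dissection~\cite{George,LRT} solves three-dimensional problems in about $n^{2\omega/3}$ operations, where $\omega$ is the exponent of matrix multiplication. For general sparse systems of polynomial condition number, Peng and Vempala~\cite{PV} obtained a bit complexity below $n^\omega$, and Kelner~\cite{Kelner} has recently obtained a bound that is $\Ot(n^2)$ in our setting. To our knowledge, the smaller of the Krylov and nested dissection bounds was the best published bound for arbitrary matrices on a three-dimensional grid. We improve it by a power of $\kappa$ throughout the range where the Krylov bound is the smaller one. Much faster methods exist under extra hypotheses, such as diagonal dominance~\cite{ST}. Sweeping preconditioners~\cite{EY} are very effective for many Helmholtz problems, but carry no guarantee for arbitrary media.

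Several ingredients are borrowed. The projection follows the plan of~\cite{Lin}. In place of the LSS basis we use local solution spaces, as in substructuring and in~\cite{BL}, together with polynomial preconditioning~\cite{JMP}. The partitions come from ball growing~\cite{AP,ABCP}. Computing several Krylov vectors on overlapping subdomains is the basis of communication-avoiding methods~\cite{DHMY}, which save data movement but not arithmetic. Sharing one inverse among many problems is the idea of Montgomery's simultaneous inversion~\cite{Montgomery}. Our sweeps have the form of a marching method~\cite{BR}, and splitting long integers into extra columns is standard in exact linear algebra~\cite{Storjohann}. What we add is a way to combine these devices without the loss of digits that marching normally entails.

\subsection{Contents}

Section~\ref{sec:prelim} collects facts on matrix products, polynomial filters and domain partitioning. Section~\ref{sec:fast} gives the algorithm for polynomials of a matrix with large dense blocks. Section~\ref{sec:solve} applies it to linear systems, slicing operators and interior eigenvalues. Section~\ref{sec:conclusion} discusses what remains open.

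\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ for the $2$-norm and $A_{P,Q}$ for the submatrix with rows in $P$ and columns in $Q$. The graph of $A$ joins $i$ and $j$ when $A_{ij}\ne0$ or $A_{ji}\ne0$. A prescribed sparsity pattern containing these edges may be used instead. The geodesic distance is $d(i,j)$, and $B(i,r)$ is the closed ball. Cubic growth means that $\abs{B(i,r)}\le c_0r^3$ for all $i$ and all $r\ge1$. Principal submatrices inherit this property.

If $q$ is a polynomial of degree at most $k$, then $q(A)_{ij}$ is a sum over walks of length at most $k$. Hence $q(A)_{ij}=0$ when $d(i,j)>k$, and
\begin{equation}\label{eqn:local}
  (q(A)v)_i=(q(A_{Q,Q})v_Q)_i\qquad\text{whenever } B(i,k)\subset Q.
\end{equation}

Costs are bit operations on a random access machine. Input entries are given in binary, and we read as many leading bits as we need. Unless a result is said to be exact, to \textit{compute} it means to do so with error at most a prescribed $\eps\in(0,1/2)$, for input vectors of norm at most one. The symbol $\Ot$ hides a fixed power of $\log(n\kappa/\eps)$, or of the corresponding logarithm of the parameters at hand. A number is \textit{short} if it has $\Ot(1)$ bits.

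The real matrices in our algorithms have norms polynomial in $n\kappa$. Any $\Ot(1)$ consecutive stages that each magnify small errors by a polynomial in $n\kappa$ can therefore be run with short numbers. Only two kinds of longer recurrence occur. One is the Chebyshev recurrence, treated in Lemma~\ref{lem:cheb}. The other is carried out in exact modular arithmetic.

\subsection{Dense matrix products}

Fix
\[
  \beta=0.32,\qquad \delta=10^{-4}.
\]
We use two consequences of the bounds $\omega\le2.371552$ and $\alpha\ge0.321334$ in~\cite{VXXZ}. Here $\alpha$ is the dual exponent, first shown to be positive by Coppersmith~\cite{Coppersmith}.
\begin{itemize}
\item Two $b\times b$ matrices can be multiplied in $\Or(b^{2.4})$ operations.
\item A $b\times b$ matrix and a $b\times\lceil b^\beta\rceil$ matrix can be multiplied in $\Or(b^{2+\delta})$ operations.
\end{itemize}
Each algorithm applies a fixed rational bilinear identity recursively to depth $\Or(\log b)$. After clearing denominators, intermediate integers grow by only $\Or(\log b)$ bits. So the same bounds, with $\Ot$, hold for the exact product of short integer matrices.

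\begin{lemma}\label{lem:dense}
Short integer matrices of sizes $c\times c$ and $c\times\Or(b^\beta)$ can be multiplied exactly at cost $\Ot(c\max\{c,b\}\,b^\delta)$.
\end{lemma}
\begin{proof}
If $c\ge b$, cut the first matrix into $b\times b$ blocks. If $c<b$, cut the second into groups of $\lceil c^\beta\rceil$ columns, and note that $(b/c)^\beta c^{2+\delta}\le cb^{1+\delta}$.
\end{proof}

Two other operations reduce to $\Ot(1)$ products. If $C$ is symmetric with spectrum in $[\kappa^{-1},1]$, then $C^{-1}=\prod_{j\ge0}(I+(I-C)^{2^j})$. If a tall matrix $Z$ has singular values in $[1,2\kappa]$, then the iteration $W\gets W(3I-W^TW)/2$, started at $Z/(2\kappa)$, converges to $Z(Z^TZ)^{-1/2}$. Both need $\Or(\log(\kappa/\eps))$ steps.

\subsection{Polynomial filters}

Let $T_j$ be the Chebyshev polynomial of degree $j$.

\begin{lemma}\label{lem:cheb}
Let $X$ be real symmetric with $\norm{X}\le1$.
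\begin{enumerate}
\item[(i)] If $y_0=v$, $y_1=Xv+e_1$ and $y_j=2Xy_{j-1}-y_{j-2}+e_j$, then
$\norm{y_k-T_k(X)v}\le k^2\max_{j\le k}\norm{e_j}$.
\item[(ii)] If $\Delta$ is any matrix with $\norm{\Delta}\le1/(4k^2)$, then
$\norm{T_j(X+\Delta)-T_j(X)}\le4k^2\norm{\Delta}$ for $j\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The error in (i) equals $\sum_{j=1}^kW_{k-j}(X)e_j$, where $W_i$ is the Chebyshev polynomial of the second kind, and $\abs{W_i}\le i+1$ on $[-1,1]$. For (ii), take $\norm{v}=1$ and $y_j=T_j(X+\Delta)v$, so that $\norm{e_j}\le2\norm{\Delta}\norm{y_{j-1}}$. Induction with (i) gives $\norm{y_j}\le2$ and the stated bound.
\end{proof}

\begin{lemma}\label{lem:solve}
If $F$ is real symmetric with spectrum in $[\gamma,1]$, $\gamma>0$, then $F^{-1}f$ can be computed with $\Ot(\gamma^{-1/2})$ approximate products with $F$ and as many vector operations, all on short numbers.
\end{lemma}
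\begin{proof}
Choose a short $r$ with $\sqrt\gamma/4\le1-r\le\sqrt\gamma/2$, and put $X=((1+r^2)I-F)/(2r)$. Then $\norm{X}\le1$ and
\[
  F^{-1}=\frac{1}{1-r^2}\Big(I+2\sum_{j\ge1}r^jT_j(X)\Big).
\]
Truncate the series and use Lemma~\ref{lem:cheb}(i).
\end{proof}

For an integer $k\ge2$, define the polynomials
\begin{equation}\label{eqn:gk}
  g_k(x)=\frac{2}{k^2}\sum_{j=1}^{k-1}(k-j)\big(1-T_j(1-2x)\big),\qquad h_k(x)=\frac{g_k(x)}{x}.
\end{equation}
The function $1-g_k$ is the Fej\'er kernel. It serves as a polynomial slicing function for the eigenvalues below $k^{-2}$.

\begin{lemma}\label{lem:fejer}
For $0\le x\le1$ we have $\frac1{36}\min\{1,k^2x\}\le g_k(x)\le1$ and $0\le h_k(x)\le k^2$.
\end{lemma}
\begin{proof}
Write $x=\sin^2\theta$ with $0<\theta\le\pi/2$. Fej\'er's identity gives
\[
  g_k(x)=\frac4{k^2}\sum_{j=1}^{k-1}(k-j)\sin^2j\theta=1-\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2.
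\]
So $0\le g_k\le1$, and $g_k(x)\ge1/2$ if $k^2x\ge2$. Otherwise $k\theta<\pi/\sqrt2$, and $\sin j\theta\ge j\theta/3\ge j\sqrt x/3$ for $j<k$. Since $\sum_j(k-j)j^2=k^2(k^2-1)/12$, this gives $g_k(x)\ge(k^2-1)x/27\ge k^2x/36$. The bound on $h_k$ follows from $\sin^2j\theta\le j^2x$.
\end{proof}

In particular, the coefficients of $g_k$ and $h_k$ in the basis $T_j(1-2x)$ are $\Or(k^2)$. By Lemma~\ref{lem:cheb}(i), either polynomial of a symmetric matrix with spectrum in $[0,1]$ can be applied to a vector with at most $k$ products on short numbers.

\subsection{Domain partitioning}

We need one partition without overlap and one with overlap.

\begin{lemma}\label{lem:elements}
Consider a graph of cubic growth with $n\ge2$ vertices. Let $\ell\ge1$ be an integer and $\rho=12\ell\lceil\log_2n\rceil$. At cost $\Ot(n)$ the vertices can be partitioned into \emph{elements} of diameter at most $\rho/3$, such that the set $\Gamma$ of vertices with a neighbor in another element satisfies
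\begin{equation}\label{eqn:Gamma}
  \abs{\Gamma}=\Or(n/\ell),\qquad \abs{\Gamma\cap B(i,R)}=\Or(R^3/\ell)\quad\text{for all $i$ and all $R\ge\rho$}.
\end{equation}
\end{lemma}
\begin{proof}
In the graph induced by the unassigned vertices, let $B_j$ be the ball of radius $j$ about some vertex. Take the first $j$ with $\abs{B_{j+1}}\le(1+1/\ell)\abs{B_j}$. Then $j\le\ell\log_2n$. Make $E=B_{j+1}$ an element and repeat. The shell $B_{j+1}\setminus B_j$ has at most $\abs{E}/\ell$ vertices.

An edge between two elements has an endpoint in the shell of the earlier one. So every vertex of $\Gamma$ is within distance one of a shell, and $\abs{\Gamma}\le c_0n/\ell$. The shells that account for $\Gamma\cap B(i,R)$ belong to disjoint elements inside $B(i,2R)$. This gives the second bound.
\end{proof}

Thus each element $E$ has $\abs{E}=\Ot(\ell^3)$ and $\abs{E\cap\Gamma}=\Ot(\ell^2)$.

\begin{lemma}\label{lem:cover}
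Consider any graph with $N\ge2$ vertices and degrees at most $b$, and an integer $R\ge1$. At cost $\Ot(Nb)$ one can find a partition $\{P_i\}$ of the vertices and sets $Q_i$ such that
\begin{enumerate}
\item[(i)] $B(u,R)\subset Q_i$ for every $u\in P_i$;
\item[(ii)] each $Q_i$ lies in a ball of radius $\Or(R\log N)$;
\item[(iii)] $\sum_i\abs{Q_i}=\Or(N\log N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in phases. At the start of a phase, restore the whole graph and let $W$ be the set of vertices not yet in any $P_i$. While $W$ is nonempty, pick a vertex of $W$ and let $B_j$ be the ball of radius $jR$ about it in the current graph. Take the first even $j$ with
\[
  \abs{B_{j+2}}\le2\abs{B_j}\quad\text{and}\quad\abs{W\cap B_{j+2}}\le2\abs{W\cap B_j}.
\]
Each failure doubles $\abs{B_j}\,\abs{W\cap B_j}$, so $j\le4\log_2N$. Output $P=W\cap B_j$ and $Q=B_{j+1}$. Delete $Q$ from the graph and $B_{j+2}$ from $W$.

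By induction, the original ball of radius $R$ about a vertex of $W$ never contains a deleted vertex. This gives (i), and (ii) is clear. The sets $Q$ of one phase are disjoint, and a phase assigns at least half of the initial set $W$. This gives (iii). Each search visits $\Or(b\abs{B_{j+2}})=\Or(b\abs{Q})$ edges.
\end{proof}

The next lemma is nested dissection~\cite{George,LRT}. We include a proof for our class of graphs and our cost model.

\begin{lemma}\label{lem:nd}
Let $H$ be real symmetric of order $n$, with cubic growth and spectrum in $[\kappa^{-1},1]$. After a setup of cost $\Ot(n^{1.6})$, each vector $H^{-1}f$ can be computed at cost $\Ot(n^{4/3})$.
\end{lemma}
\begin{proof}
Let $L=\lceil\frac13\log_2n\rceil$. For $1\le j\le L$, let $\mc{P}_j$ and $\Gamma_j$ be the partition and the boundary set from Lemma~\ref{lem:elements} with $\ell=2^j$. Let $\Gamma_0$ contain all vertices, let $\mc{P}_{L+1}$ have a single element, and let $\Gamma_{L+1}=\emptyset$. Put $\Sigma_j=\bigcup_{i\ge j}\Gamma_i$. At stage $j=1,\ldots,L+1$ we eliminate $\Sigma_{j-1}\setminus\Sigma_j$ from the Schur complement of $H$ on $\Sigma_{j-1}$.

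An entry $(u,v)$ of that Schur complement vanishes unless a path joins $u$ to $v$ with all its inner vertices outside $\Sigma_{j-1}$. If $u\notin\Sigma_j$, such a path avoids $\Gamma_j$ before its last vertex, so it stays in one element of $\mc{P}_j$. Stage $j$ therefore consists of one dense block elimination on $E\cap\Sigma_{j-1}$ for each $E\in\mc{P}_j$.

By~\eqref{eqn:Gamma}, $\abs{E\cap\Gamma_i}=\Ot(4^i)$ for $i\ge j-1$. At the last stage this follows from $\abs{\Gamma_L}=\Or(n/2^L)$. Hence, for $2\le q\le3$,
\[
  \sum_{E\in\mc{P}_j}\abs{E\cap\Sigma_{j-1}}^q=\Ot\Big(\sum_{i=0}^L\frac{n}{2^i}\,4^{i(q-1)}\Big)=\Ot(n^{2q/3}).
\]
Take $q=2.4$ for the elimination and $q=2$ for the substitutions. There are $\Or(\log n)$ stages, and all Schur complements and pivot blocks have spectrum in $[\kappa^{-1},1]$. So short numbers suffice.
\end{proof}

\section{Polynomials of a matrix with large dense blocks}\label{sec:fast}

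In this section $X$ is a real symmetric matrix of order $N$ with $\norm{X}\le1$. We are given integers $b,m\ge2$ such that, in the graph of $X$,
\begin{equation}\label{eqn:assume}
  \abs{B(i,r)}\le br^3\quad\text{for all $i$ and all $r\ge1$},\qquad m^6\le b^\beta.
\end{equation}
The number $b$ is large, and $\Ot$ hides only powers of $\log(Nb/\eps)$. A product with $X$ costs $\Ot(Nb)$. We compute all of $T_0(X)v,\ldots,T_m(X)v$ for nearly this cost when $N\ge m^8b$.

\subsection{Algorithm}

Set
\[
  s=m^5,\qquad K=3m+3,
\]
and let $p$ be the least power of two with $p\ge17m^2bN\sqrt s/\eps$.

Apply Lemma~\ref{lem:cover} with $R=m$. By~\eqref{eqn:local}, it suffices to compute $T_j(X_{Q_i,Q_i})v_{Q_i}$ for every $i$ and to keep the entries in $P_i$. Sort the sets $Q_i$ by decreasing size and cut the list into \textit{chains} of $s$ consecutive sets, filling the last chain with empty sets. The sets in a chain need not be close to each other in the graph.

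Fix one chain $Q_1,\ldots,Q_s$, and let $D$ be the size of its largest set. Let $X_i$ and $v_i$ be $X_{Q_i,Q_i}$ and $v_{Q_i}$, padded with zeros to order $D$. Round the entries of $pX_i$ and $pv_i$, with errors at most one and with zeros preserved, to get an integer matrix $Y_i$ and an integer vector $\wh v_i$. Define
\begin{equation}\label{eqn:chain}
  \wh X=\begin{pmatrix}pY_1&I&&\\&pY_2&\ddots&\\&&\ddots&I\\&&&pY_s\end{pmatrix},\qquad
  \wh v=\begin{pmatrix}\wh v_1\\\wh v_2\\\vdots\\\wh v_s\end{pmatrix}.
\end{equation}
The identity blocks are the artificial coupling. We first check that it does no harm.

\begin{proposition}\label{prop:error}
Let $\norm{v}\le1$ and $0\le j\le m$. The $i$-th block of $p^{-1}T_j(p^{-2}\wh X)\wh v$ differs from $T_j(X_i)v_i$ by at most $\eps/\sqrt N$. All entries of $\wh X^j\wh v$ are less than $p^K/2$ in absolute value.
\end{proposition}
\begin{proof}
The matrix $Y_i-pX_i$ has at most $b$ nonzero entries in each row and column, so its norm is at most $b$. Therefore
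\[
  p^{-2}\wh X=\mathrm{diag}(X_1,\ldots,X_s)+\Delta,\qquad\norm{\Delta}\le2b/p\le1/(4m^2).
\]
The block diagonal matrix is symmetric with norm at most one. The vector $\wh v/p$ is within $\sqrt{sN}/p$ of $(v_1,\ldots,v_s)$ and has norm at most $2\sqrt s$. By Lemma~\ref{lem:cheb}(ii), the error is at most
\[
  4m^2\cdot\frac{2b}{p}\cdot2\sqrt s+\frac{\sqrt{sN}}{p}\le\frac{17m^2b\sqrt{sN}}{p}\le\frac{\eps}{\sqrt N}.
\]
Finally, $\norm{\wh X^j\wh v}\le(2p^2)^mp^2<p^K/2$.
\end{proof}

It remains to find the vectors $\wh X^t\wh v$, $0\le t\le m$, modulo $p^K$. We work in the ring
\[
  \mc{R}=\mathbb{Z}[z]/(p^K,z^{s+m+1}),
\]
and call the following recurrence in $\mc{R}^D$ a \textit{sweep}:
\begin{equation}\label{eqn:sweep}
  w_{i+1}=(I-pzY_i)\,w_i-z^i\wh v_i,\qquad i=1,\ldots,s.
\end{equation}
Each factor $I-pzY_i$ has the inverse $\sum_{j<K}(pzY_i)^j$ over $\mc{R}$. Put
\begin{equation}\label{eqn:J}
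  J=(I-pzY_1)^{-1}(I-pzY_2)^{-1}\cdots(I-pzY_s)^{-1}.
\end{equation}
This $D\times D$ matrix does not depend on $v$.

\begin{proposition}\label{prop:sweep}
The matrix $J$ has degree less than $K$ in $z$. Let $e$ be the value of $w_{s+1}$ in the sweep started at $w_1=0$. In the sweep started at $w_1=-Je$, the coefficient of $z^{i+t}$ in $w_i$ is the $i$-th block of $\wh X^t\wh v$ modulo $p^K$, for $1\le i\le s$ and $0\le t\le m$.
\end{proposition}
\begin{proof}
The coefficient of $z^j$ in $J$ is divisible by $p^j$, so it vanishes for $j\ge K$.

The formal series $u=\sum_{t\ge0}z^t\wh X^t\wh v$ satisfies $u=\wh v+z\wh Xu$. In blocks, this says
\[
  (I-pzY_i)u_i=\wh v_i+zu_{i+1},\qquad u_{s+1}=0.
\]
Multiplying by $z^i$ shows that $w_i^\star=z^iu_i$ satisfies~\eqref{eqn:sweep}, with $w^\star_{s+1}=0$. On the other hand, every sweep ends with
\[
  w_{s+1}=(I-pzY_s)\cdots(I-pzY_1)w_1+e=J^{-1}w_1+e.
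\]
Hence $w_1^\star=-Je$ in $\mc{R}^D$, and the second sweep reproduces every $w_i^\star$. The coefficient of $z^{i+t}$ is retained in $\mc{R}$ because $i+t\le s+m$.
\end{proof}

\begin{remark}
The factor $p$ in~\eqref{eqn:chain} has two roles. It makes the coupling negligible over the real numbers, and it keeps the degree of $J$ at $\Or(m)$ although the chain has length $m^5$. Over the integers, the intermediate values of a sweep could have a number of digits proportional to $s$. Only their last $K$ digits are needed.
\end{remark}

The procedure is summarized in Algorithm~\ref{alg:fast}.

\begin{algorithm}
\small
\KwIn{A vector $v$; the chains, with their precomputed matrices $Y_i$ and $J$.}
\KwOut{Approximations to $T_0(X)v,\ldots,T_m(X)v$.}
\For{each chain}{
  Form $\wh v$, and run the sweep~\eqref{eqn:sweep} from $w_1=0$ to obtain $e$\;
  Run the sweep again from $w_1=-Je$\;
  Read off $\wh X^t\wh v$ for $t\le m$, using residues in $(-p^K/2,p^K/2)$\;
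  Form $p^{-1}T_j(p^{-2}\wh X)\wh v$ exactly for $j\le m$, and keep from block $i$ the entries in $P_i$\;
}
\caption{Chebyshev vectors from two sweeps.}
\label{alg:fast}
\end{algorithm}

\subsection{Complexity}

\begin{theorem}\label{thm:fast}
Let $X$ be real symmetric of order $N$ with $\norm{X}\le1$, and assume~\eqref{eqn:assume}. After a setup of cost $\Ot((N+m^8b)\,b^{2+\delta})$, the vectors $T_0(X)v,\ldots,T_m(X)v$ can be computed for any $v$ at total cost $\Ot((N+m^8b)\,b^{1+\delta})$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:fast} is correct by~\eqref{eqn:local} and Propositions~\ref{prop:error} and~\ref{prop:sweep}. By Lemma~\ref{lem:cover}(ii), every chain has $D=\Ot(m^3b)$. For each chain after the first, $D$ is at most the size of every set in the preceding chain. Lemma~\ref{lem:cover}(iii) then gives
\begin{equation}\label{eqn:sumD}
  \sum_{\text{chains}}sD=\Ot(m^8b+N).
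\end{equation}

\textit{Sweeps.} Store a vector in $\mc{R}^D$ as an array of base-$p$ digits, with one column for each power of $z$ and each power of $p$. The entries are short, and the number of columns is
\[
  K(s+m+1)=\Or(m^6)=\Or(b^\beta).
\]
Additions, carries and multiplications by powers of $p$ or $z$ cost $\Ot(Db^\beta)$.

To multiply such an array by $Y_i$, apply Lemma~\ref{lem:cover} with $R=1$ to the graph of $Y_i$. This gives sets $P',Q'$ with $\abs{Q'}=\Ot(b)$ and $\sum\abs{Q'}=\Ot(D)$. The rows of the product in $P'$ come from a dense product with $(Y_i)_{Q',Q'}$. By Lemma~\ref{lem:dense},
\begin{equation}\label{eqn:thin}
  \text{applying $Y_i$ to $\Or(b^\beta)$ short columns costs }\Ot(Db^{1+\delta}).
\end{equation}
The two sweeps therefore cost $\Ot(sDb^{1+\delta})$.

\textit{The shared operator.} By Proposition~\ref{prop:sweep}, $J=\sum_{j,k<K}z^jp^kJ_{jk}$ with $D\times D$ matrices $J_{jk}$ of base-$p$ digits. Apply each of them to the array of $e$, using Lemma~\ref{lem:dense}. The cost is
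\[
  \Ot(K^2\cdot D\cdot m^3b\cdot b^\delta)=\Ot(m^5Db^{1+\delta})=\Ot(sDb^{1+\delta}).
\]

\textit{The output.} The polynomials $T_j$, $j\le m$, have integer coefficients of $\Or(m)$ bits. The last step of the algorithm thus costs $\Ot(m^4)$ for each of the $sD$ rows, and $m^4\le b$. Summing these three costs with~\eqref{eqn:sumD} proves the second bound.

\textit{Setup.} Write $J=\sum_{j<K}z^jJ_j$ and start from $J=I$. For $i=s,\ldots,1$, multiply on the left by $(I-pzY_i)^{-1}$ through the updates
\[
  J_j\gets J_j+pY_iJ_{j-1}\pmod{p^K},\qquad j=1,\ldots,K-1,
\]
in that order. Each update applies $Y_i$ to $KD=\Ot(m^4b)$ short columns. So each $i$ needs $\Ot(m^5b^{1-\beta})=\Ot(b)$ uses of~\eqref{eqn:thin}. The cost per chain is $\Ot(sDb^{2+\delta})$, and~\eqref{eqn:sumD} proves the first bound.
\end{proof}

\section{Linear systems and spectrum slicing}\label{sec:solve}

\subsection{The projected matrix}

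Let $H$ be real symmetric of order $n$, with cubic growth and spectrum in $[\kappa^{-1},1]$. Let $2\le\ell\le\sqrt\kappa$, and take the elements and the set $\Gamma$ from Lemma~\ref{lem:elements}. For an element $E$, write $E^\circ=E\setminus\Gamma$ and $\partial E=E\cap\Gamma$, and define
\[
  Z_E=\begin{pmatrix}-(H_{E^\circ,E^\circ})^{-1}H_{E^\circ,\partial E}\\ I\end{pmatrix},\qquad U_E=Z_E(Z_E^TZ_E)^{-1/2}.
\]
The singular values of $Z_E$ lie in $[1,2\kappa]$. Let $U$ be the $n\times\abs{\Gamma}$ block diagonal matrix with blocks $U_E$. Its columns are orthonormal. A row of $H$ indexed by $E^\circ$ is supported in $E$, so
\begin{equation}\label{eqn:range}
  \mathrm{range}(U)=\{x:\ (Hx)_i=0\text{ for all }i\notin\Gamma\}.
\end{equation}
The size of this basis does not depend on the distribution of the eigenvalues. The spectral filter enters through the projected matrix
\begin{equation}\label{eqn:G}
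  G=U^Tg_\ell(H)\,U.
\end{equation}

\begin{proposition}\label{prop:G}
The matrix $G$ has the following properties.
\begin{enumerate}
\item[(i)] Its order is $\Or(n/\ell)$ and its spectrum lies in $[\ell^2/(36\kappa),1]$.
\item[(ii)] Balls of radius $r\ge1$ in its graph have at most $br^3$ vertices, for an integer $b$ with $\ell^2\le b=\Ot(\ell^2)$.
\item[(iii)] Both $U$ and $G$ can be computed at cost $\Ot(n\ell^3)$.
\item[(iv)] Let $x^0$ equal $(H_{E^\circ,E^\circ})^{-1}f_{E^\circ}$ on each $E^\circ$ and vanish on $\Gamma$. Then $H^{-1}f=x^0+Uy$, where
\begin{equation}\label{eqn:projected}
  Gy=U^Th_\ell(H)(f-Hx^0).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from~\eqref{eqn:Gamma}, Lemma~\ref{lem:fejer} and $U^TU=I$.

Column $i\in\Gamma$ of $U$ is supported in the element of $i$, and $g_\ell$ has degree less than $\rho/3$. Hence $G_{ij}=0$ when $d(i,j)>\rho$ in the graph of $H$. We take the pairs with $d(i,j)\le\rho$ as the sparsity pattern of $G$. A ball of radius $r$ in this pattern lies in some $\Gamma\cap B(i,r\rho)$, which has $\Or(r^3\rho^3/\ell)$ vertices. This proves (ii).

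For (iii), each $Z_E$ needs at most $b$ solves with $H_{E^\circ,E^\circ}$. By Lemma~\ref{lem:nd}, these cost $\Ot(\abs{E}^{1.6}+b\abs{E}^{4/3})=\Ot(\abs{E}\ell^3)$. A matrix product with one dimension $\abs{E}$ and the other two at most $b$ costs $\Ot(\abs{E}b^{1.4})$, by cutting it into square products of order $\min\{\abs{E},b\}$. This is again $\Ot(\abs{E}\ell^3)$, and $U_E$ needs $\Ot(1)$ such products.

Each column of $g_\ell(H)U$ takes at most $\ell$ Chebyshev steps inside a ball with $\Ot(\ell^3)$ vertices. All columns together cost $\Ot(\abs{\Gamma}\ell^4)=\Ot(n\ell^3)$. If $\partial E$ is nonempty, at most $b$ of these columns are nonzero on $E$. So the rows of $G$ indexed by $\partial E$ need one more product of the shape above. Summing over $E$ proves (iii).

Finally, $H(H^{-1}f-x^0)$ vanishes outside $\Gamma$. By~\eqref{eqn:range}, $H^{-1}f-x^0=Uy$ for some $y$. Multiplying $HUy=f-Hx^0$ by $U^Th_\ell(H)$ gives~\eqref{eqn:projected}.
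\end{proof}

\subsection{Solving linear systems}

\begin{theorem}\label{thm:main}
Let $H$ be a real symmetric matrix of order $n$ with cubic growth, and let $\kappa\ge1$ be given such that the spectrum of $H$ lies in $[\kappa^{-1},1]$. For every $f$ with $\norm{f}\le1$, a deterministic algorithm finds $x$ with $\norm{x-H^{-1}f}\le\eps$ in $\Ot(n\kappa^{0.483})$ bit operations.
\end{theorem}
\begin{proof}
Set
\[
  \ell=\lfloor\kappa^{3/(18+2\beta)}\rfloor,\qquad m=\lfloor\ell^{\beta/3}\rfloor.
\]
If $m<2$, then $\kappa$ is bounded and Lemma~\ref{lem:solve} suffices. Otherwise $m\ell^3\le\sqrt\kappa=\Or(m\ell^3)$. If $n<\ell^3m^8$, then $n\le\ell^{13/3}$, and Lemma~\ref{lem:nd} solves the system at cost $\Ot(n^{1.6})=\Ot(n\ell^3)$. Assume from now on that $n\ge\ell^3m^8$.

Compute $U$, $G$ and $x^0$ at cost $\Ot(n\ell^3)$. Multiplying~\eqref{eqn:projected} by $h_m(G)$ gives
\begin{equation}\label{eqn:final}
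  g_m(G)\,y=h_m(G)\,U^Th_\ell(H)(f-Hx^0).
\end{equation}
The matrices $U$ and $G$ have $\Ot(n\ell^2)$ and $\Ot(n\ell)$ nonzero entries. So forming the right-hand side, and later $x^0+Uy$, costs $\Ot(n\ell^2)$.

By Proposition~\ref{prop:G}(i) and Lemma~\ref{lem:fejer}, the spectrum of $g_m(G)$ lies in $[m^2\ell^2/(36^2\kappa),1]$. Lemma~\ref{lem:solve} therefore solves~\eqref{eqn:final} with
\[
  \Ot\big(\sqrt\kappa/(m\ell)\big)=\Ot(\ell^2)
\]
approximate products with $g_m(G)$.

By~\eqref{eqn:gk}, each such product is a combination of the vectors $T_j(X)v$, $j<m$, where $X=I-2G$ and $\norm{X}\le1$. Condition~\eqref{eqn:assume} holds by Proposition~\ref{prop:G}(ii) and because $m^6\le\ell^{2\beta}\le b^\beta$. With $N=\abs{\Gamma}$, our assumption on $n$ gives $N+m^8b=\Ot(n/\ell)$. Theorem~\ref{thm:fast} thus has setup cost $\Ot(n\ell^{3+2\delta})$, and each product costs $\Ot(n\ell^{1+2\delta})$. The total is
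\begin{equation}\label{eqn:total}
  \Ot(n\ell^{3+2\delta})=\Ot\big(n\kappa^{(9+6\delta)/(18+2\beta)}\big),
\end{equation}
and $9.0006/18.64<0.483$.
\end{proof}

A complex matrix can be replaced by its real form of order $2n$. This preserves singular values and at most doubles $c_0$. Theorem~\ref{thm:main} therefore also holds for Hermitian positive definite matrices.

\begin{corollary}\label{cor:general}
Let $A$ be a real or complex matrix of order $n$ with cubic growth, not necessarily Hermitian. Suppose that $\norm{A}\le1$ and $\norm{A^{-1}}\le\kappa$, with $\kappa$ given. Then $A^{-1}f$ can be computed deterministically in $\Ot(n\kappa^{0.966})$ bit operations.
\end{corollary}
\begin{proof}
The matrix $A^*A$ has cubic growth with constant $8c_0$, and its spectrum lies in $[\kappa^{-2},1]$. Apply Theorem~\ref{thm:main} to $A^*Ax=A^*f$.
\end{proof}

\begin{remark}
Take a Hermitian $A$ of cubic growth with $\norm{A}\le1$, and consider $A-(\mu+\mathrm{i}n^{-1/3})I$. On a cubic grid this models a Helmholtz problem in an arbitrary medium, with an absorption length comparable to the size of the domain. The Krylov bound is $\Ot(n^{4/3})$, and Corollary~\ref{cor:general} gives $\Ot(n^{1.322})$.
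\end{remark}

\begin{remark}
The proof of~\eqref{eqn:total} works for every $\delta>0$ and every positive $\beta\le1/2$ below the dual exponent $\alpha$. The bound $\alpha>0.465$ in the recent preprint~\cite{OpenAI} would replace $0.483$ and $0.966$ by $0.476$ and $0.951$. Our stated results do not rely on it.
\end{remark}

\subsection{Slicing operators and interior eigenvalues}

For $\abs{\mu}\le1$ and $0<\sigma\le1$, let
\[
  \Omega=\{\mu+x+\mathrm{i}y:\ x,y\in\mathbb{R},\ \abs{y}\le(\abs{x}+\sigma)/2\}.
\]
Call $\phi$ a \textit{filter of width $\sigma$} if it is analytic on $\Omega$, satisfies $\abs{\phi}\le2$ there, and can be evaluated at short arguments at cost $\Ot(1)$.

The Gaussian~\eqref{eqn:gaussian} is such a filter, because $y^2-x^2\le\sigma^2/2$ on $\Omega$. So is the Fermi--Dirac function $(1+e^{(z-\mu)/\sigma})^{-1}$. Indeed, its exponential has positive real part for $\abs{x}\le2\sigma$, and has modulus outside $[e^{-2},e^2]$ otherwise. We reduce filters to linear systems by a pole expansion, in the spirit of~\cite{HHT,LLYE}.

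\begin{theorem}\label{thm:slice}
Let $A$ be Hermitian of order $n$, with cubic growth and $\norm{A}\le1$. For every filter $\phi$ of width $\sigma$, the vector $\phi(A)v$ can be computed deterministically in $\Ot(n\sigma^{-0.966})$ bit operations.
\end{theorem}
\begin{proof}
Let $\mc{C}$ be the boundary of $\{\mu+x+\mathrm{i}y:\abs{x}\le3,\ \abs{y}\le(\abs{x}+\sigma)/4\}$. Then
\[
  \phi(A)v=\frac1{2\pi\mathrm{i}}\oint_{\mc{C}}\phi(z)(zI-A)^{-1}v\,dz.
\]
A point $\mu+x+\mathrm{i}y$ of $\mc{C}$ is at distance at least $(\abs{x}+\sigma)/5$ from the spectrum and from the complement of $\Omega$. On the disc of radius $(\abs{x}+\sigma)/6$ about it, the integrand is analytic with norm $\Or(1/\sigma)$.

Cut $\mc{C}$ into $\Or(\log(2/\sigma))$ straight segments, each no longer than a quarter of this radius at its midpoint. On each segment, interpolation at Chebyshev points converges geometrically at a fixed rate. Integrating the interpolants gives a quadrature rule with $\Ot(1)$ nodes and error at most $\eps/2$. At each node, $\norm{zI-A}=\Or(1)$ and $\norm{(zI-A)^{-1}}\le5/\sigma$. Rescale and apply Corollary~\ref{cor:general}.
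\end{proof}

If $A$ has no eigenvalue in $(\mu-\sigma,\mu+\sigma)$, then the Fermi--Dirac function of width $\sigma/\log(2/\eps)$ approximates the projector onto the eigenvalues below $\mu$ to within $\eps/2$. This projector and the matrix sign function can then be applied at the same cost.

\begin{corollary}\label{cor:eig}
Let $A$ be as in Theorem~\ref{thm:slice}, with an eigenvalue in $[\mu-\sigma,\mu+\sigma]$. Let $\mc{S}$ be the span of the eigenvectors with eigenvalues in $[\mu-2\sigma,\mu+2\sigma]$. A randomized algorithm using $\Ot(n\sigma^{-0.966})$ bit operations returns, with probability at least $1-1/n$, a vector within $\eps$ of a unit vector of $\mc{S}$.
\end{corollary}
\begin{proof}
Let $\xi$ be a unit eigenvector for the given eigenvalue, and let $v$ have independent uniform entries $\pm1$. Then $\mathbb{E}\abs{\xi^*v}^2=1$ and $\mathbb{E}\abs{\xi^*v}^4\le3$. By the Paley--Zygmund inequality, $\abs{\xi^*v}\ge1/2$ with probability at least $3/16$.

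Put $t=\lceil\log(16n/\eps)\rceil$ and $y=f_{\sigma/\sqrt t,\mu}(A)v$. On that event $\norm{y}\ge e^{-t}/2$. For every $v$, the component of $y$ orthogonal to $\mc{S}$ has norm at most $\sqrt n\,e^{-4t}$. Compute $y$ to within $e^{-4t}$ for $\Or(\log n)$ independent choices of $v$, and normalize the longest result.
\end{proof}

If the larger interval contains only one distinct eigenvalue, the output is within $\eps$ of an eigenvector. Its Rayleigh quotient then gives that eigenvalue to within $\Or(\eps)$.

\section{Conclusion}\label{sec:conclusion}

For matrices of cubic growth, the Krylov bounds for linear systems and for spectrum slicing can be improved by a fixed power of $\kappa$ or $1/\sigma$, with all bit operations counted. The localized projection alone saves no arithmetic in three dimensions. It supplies dense blocks, and Algorithm~\ref{alg:fast} lets many consecutive steps of an iteration share each pass over them.

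We have no reason to think that the exponents are optimal. The method does not cover four dimensions, where the projected matrix has about $n\ell^2$ nonzero entries and the gain of Theorem~\ref{thm:fast} no longer pays for them. It also does not cover graded meshes that violate cubic growth, or functions such as $e^{\mathrm{i}tA}$ that oscillate across the whole spectrum. For practice, the main question is whether a similar saving in bit operations is possible without fast rectangular matrix multiplication.

\end{document}
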